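# Exact anomalous dimension of a three-dimensional lattice of random canyons at large N

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random canyon is the region of an $N$-dimensional sphere where $\alpha N$ random quadratic forms nearly vanish. We put one particle at each site of $\mathbb Z^3$, let all of them explore the same canyon, and couple them by a short-range elastic energy of stiffness $K$. For sufficiently small $\alpha$, all $K\ge 1/20$ and $N\to\infty$, we prove that the quenched free energy is given by melonic saddle point equations. When the nearest-neighbour coupling carries an arbitrarily weak reflection positive exponential tail, these equations also give the two-point function of every Gibbs state invariant under translations and coordinate reflections. The limiting model has a single, continuous transition. There its two-point function decays as $A|r|^{-1-\eta}$, where $\eta>0$ solves an explicit trigonometric equation and varies continuously with $\alpha$. For small $\alpha$ this proves the exponent predicted by self-consistent screening and by the disordered vector model.

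*Introduction —* Canyon landscapes, the zero sets of $\alpha N$ random quadratic equations in $N$ variables, serve as mean field models of confluent tissues [1]. In [2] Urbani quantized one particle in such a landscape. He derived saddle point equations for its imaginary time correlation with the replica method and solved them numerically. Among the questions left open there are the exponents of power law correlations and the fate of the mean field picture in finite dimension.

Suppose that the time circle of [2] is replaced by a three-dimensional lattice and that the target value $p_0$ of the constraints is zero. The equations then become those of Bray's self-consistent screening approximation to the $O(n)$ model, with $n=1/\alpha$ [3]. They also arise from the formal summation of melonic diagrams in random quartic field theories [4, 5]. In [5] a conformal ansatz led to a line of three-dimensional fixed points whose anomalous dimension $\eta$ depends on $\alpha$.

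Such computations assume that some solution really approaches the power law, that it dominates the partition function, and that typical disorder behaves like its average. None of this is automatic. The problem is not convex, glassy phases appear in [2] for $p_0\neq0$, and the fixed point of [5] is predicted to be unstable for $\alpha\gtrsim0.222$.

Rigorous values of $\eta$ are scarce in three dimensions. The usual large $N$ limit is the spherical model, for which $\eta=0$ [6]. The non-Gaussian fixed points constructed in [7, 8] belong to long-range models, where the field keeps its free dimension. Recent work on short-range models concerns qualitative properties of the critical correlation [9]. We know of no earlier proof of an exact nonzero value of $\eta$ for a short-range three-dimensional spin model, even at $N=\infty$.

In this work we prove all three assumptions, for $p_0=0$ and small $\alpha$, in a lattice of elastically coupled canyons. The limit $N\to\infty$ is taken after the thermodynamic limit and before the large distance limit.

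*The model —* Let $\sigma$ be the uniform probability on the sphere $|x|^2=N$ in $\mathbb R^N$. Let $J^1,\dots,J^M$, with $M=\lfloor\alpha N\rfloor$, be independent symmetric matrices with centred Gaussian entries, of variance 1 off the diagonal and 2 on it. The canyon potential is

$$U(x)=\frac1{2\epsilon}\sum_{a=1}^M h_a(x)^2,\qquad h_a(x)=\frac{x\cdot J^ax}{2N}.$$

This is the potential of [2] at $p_0=0$, with the diagonal terms kept so that $\mathbb E\,h_a(x)h_a(y)=\frac12(x\cdot y/N)^2$ exactly.

Each site $r\in\mathbb Z^3$ carries a point $x_r$ of the sphere. The Gibbs weight relative to $\sigma$ is $e^{-H}$, where

$$H=\frac K4\sum_{r,r'}j(r-r')|x_r-x_{r'}|^2+\sum_rU(x_r),\qquad j(r)=\mathbf 1_{|r|=1}+\tau\prod_{i=1}^3\frac{2^{-|r_i|}}{1+|r_i|},$$

and $0\le\tau\le1$. The disorder is the same at all sites. For $\tau=0$, reading one direction as imaginary time gives the Trotter path integral, at fixed time step, of a planar array of quantum canyons at zero temperature.

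Let $Z_{N,L}$ be the partition function on the torus of even side $L$, with periodized coupling. Put $V=L^3$ and

$$P_{N,L}=\frac{\log Z_{N,L}}{NV},\qquad P_N=\lim_{L\to\infty}P_{N,L}.$$

*The saddle point equations —* On $\mathbb T=(\mathbb R/2\pi\mathbb Z)^3$, integrals and convolutions use the normalized Haar measure. Set $\kappa=2\epsilon$ and $E(k)=\sum_rj(r)(1-\cos k\cdot r)$. The unknowns are a propagator $G>0$, a mass term $m\ge0$ and a condensate $c\ge0$:

$$\begin{gathered}G^{-1}=m+KE+2\alpha\,(\Sigma-\Sigma(0)),\qquad \Sigma=cD^{-1}+G*D^{-1},\\ D=\kappa+2cG+G*G,\qquad c+\int G=1,\qquad mc=0.\end{gathered}\tag{1}$$

To a solution we attach

$$q(r)=c+\int G(k)e^{ik\cdot r},\qquad \Phi=\int\Big[\log G-KEG-\alpha\log\frac D\kappa\Big].$$

*Results on the lattice model —* Let $\eta=\eta(\alpha)$ be the root in $(0,\frac12)$ of

$$\alpha=\frac{(2-\eta)(3-\eta)}{8\eta(1-2\eta)}\,\tan\frac{\pi\eta}2\,\tan\pi\eta .\tag{2}$$

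The right side increases from $0$ to $\infty$, and $\eta=8\alpha/3\pi^2+O(\alpha^2)$. Equation (2) is the prediction in Eq. (7) of [5], with $\Delta_\phi=(1+\eta)/2$.

**Theorem.** For every $\epsilon>0$ there is $\alpha_0>0$ such that the following holds for $0<\alpha<\alpha_0$ and $0\le\tau\le1$. For each $K\ge1/20$, Eq. (1) has a solution with these properties.

(i) Almost surely, $P_N\to\Phi/2$ as $N\to\infty$.

(ii) Let $\tau>0$. Almost surely, for every sequence of infinite volume Gibbs states invariant under translations and the reflections $r_i\mapsto-r_i$, and for every $r$,
$$N^{-1}\langle x_0\cdot x_r\rangle\to q(r).$$

(iii) The numbers $m$ and $c$ are continuous in $K$, and both vanish at exactly one point $K_c>1/20$. For $K<K_c$, $q$ decays faster than any power and $\sum_rq(r)=1/m$. For $K>K_c$, $q(r)\to c>0$ as $|r|\to\infty$. At $K=K_c$ there is $A>0$ such that
$$q(r)=\frac{A}{|r|^{1+\eta(\alpha)}}\big(1+O(|r|^{-1/4})\big).$$

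The exponent is thus independent of $\epsilon$ and $\tau$. The proof has four parts. We construct a solution, show that it is the global maximum among translation invariant competitors, find its infrared behaviour, and then return to the quenched measure.

*Solution of the saddle point equations —* Constants hidden in $\lesssim$ and $\asymp$ depend only on $\epsilon$ unless we say otherwise. We write $|k|$ for the distance to $0$ in $\mathbb T$, so that $E\asymp|k|^2$. In this section all functions on $\mathbb T$ have the symmetries of the cube.

A weight $w>0$ has *slope in* $[a,b]$ if $(t/s)^a\lesssim w(t)/w(s)\lesssim(t/s)^b$ for $0<s\le t\le12$. We write $f\in S(w)$ if

$$|k|^n|\nabla^nf(k)|\lesssim w(|k|)\qquad(k\ne0,\ n=0,1,2,3),$$

where third derivatives are taken in $L^\infty_{\rm loc}$. We write $f\in S'(w)$ if this holds for $n=1,2,3$, and $[f]_w$ for the best constant in that case. We also put $f^\flat=(f-f(0))/E$.

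Fix a smooth radial $\chi$, equal to 1 on $|k|\le1$ and to 0 on $|k|\ge2$. For dyadic $t\le1$ let $\chi_t=\chi(\cdot/t)$, and let $\chi_2=1$. Put $\psi_t=\chi_t-\chi_{t/2}$ and $k_t=(t,0,0)$.

**Lemma 1.** Let $A\in S(a)$ and $B\in S(b)$, where $a,b$ have slopes in $[-\frac52,5]$.

(a) $A*B\in S(w)$ with $w(s)=\sum_{t\ge s/4}t^3a(t)b(t)$, the sum being over dyadic $t\le2$.

(b) Suppose that $t\,a(t)b(t)\lesssim W(t)$ and that $W$ has slope in $[-\frac12,\frac12]$. Then $A*B$ is continuous, $(A*B)^\flat\in S'(W)$, and $|(A*B)^\flat(k_2)|\lesssim W(1)$.

*Proof.* We use Bony's decomposition [10]:
$$A*B=\sum_t\Pi_t,\qquad \Pi_t=(\psi_tA)*(\chi_tB)+(\chi_{t/2}A)*(\psi_tB).$$
The function $\Pi_t$ vanishes for $|k|>4t$. Putting all derivatives on the factor that contains $\psi_t$ gives $|\nabla^n\Pi_t|\lesssim t^{3-n}a(t)b(t)$. This proves (a).

In case (b) the bound reads $W(t)t^{2-n}$, so the series converges uniformly. By cubic symmetry, $\Pi_t-\Pi_t(0)$ has the same quadratic Taylor polynomial as $\beta_tE$ for some $|\beta_t|\lesssim W(t)$. Hence, for $n\le3$,
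$$|k|^n|\nabla^n(\Pi_t^\flat-\beta_t)|\lesssim W(t)|k|/t\qquad(|k|\le4t).$$
For $|k|>4t$ we have $\Pi_t^\flat=-\Pi_t(0)/E$, so $|k|^n|\nabla^n\Pi_t^\flat|\lesssim W(t)t^2/|k|^2$. Both bounds sum geometrically over $t$. ∎

We look for $G=1/(m+Ee^u)$ with $u$ in
$$\mathcal U_K=\{u:\ [u]_1\le\tfrac1{100},\ |u(k_2)-\log K|\le1\}.$$
Given $u$, the last two conditions in (1) determine $(m,c)$ uniquely, and $m\le1$. A solution of this form is called *regular*.

Put $z(t)=e^{u(k_{\min(t,2)})}$ and $g(t)=1/(t^2z(t))$. The weight $z$ has slope in $[-0.01,0.01]$, and $z(1)\gtrsim1$. Define the mass scale $t_m\in[0,1]$ by $t_m^2z(t_m)=\min(m,z(1))$. Write $\bar t=\max(t,t_m)$ and $\bar k=\max(|k|,t_m)$. Then $G\asymp g(\bar k)$ and $G\in S(g(\bar t))$.

**Proposition 2.** For small $\alpha$ a regular solution exists for each $K\ge1/20$. Every regular solution satisfies
$$|\nabla^nG|\lesssim g(\bar k)\,\bar k^{-n}\qquad(n\le2).\tag{3}$$
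Moreover $m>0$ if $K=1/20$, and $c=0$ implies $K\lesssim1$.

*Proof.* Let $u\in\mathcal U_K$ and $d(t)=\kappa+cg(t)+\bar t^{\,3}g(\bar t)^2$. Lemma 1(a) gives $D\in S(d)$. Restricting the convolution to momenta of size at most $\bar k$ gives $D\gtrsim d(|k|)$. Hence $D^{-1}\in S(1/d)$. Next,
$$t\,g(\bar t)/d(t)\le W(t):=(t/\bar t)^{1/2}z(\bar t)\lesssim z(t).$$
If $c>0$, then $t_m=0$, $c/D$ vanishes at the origin, and $c/(DE)\in S(z)$. Lemma 1(b) therefore gives
$$\Sigma^\flat\in S'(W),\qquad|\Sigma^\flat(k_2)|\lesssim z(1).\tag{4}$$

We must solve $e^u=R$, where $R=K+2\alpha\Sigma^\flat$. We do so scale by scale. On $t/4\le|k|\le4t$ define
$$\Lambda_t=\log\Big(1+\frac{R-R(k_t)}{z(t)}\Big).$$
By (4), $t^n|\nabla^n\Lambda_t|\lesssim\alpha$ for $n\le3$. Set
$$b_2=\log R(k_2),\qquad b_{t/2}=b_t+\Lambda_t(k_{t/2}),\qquad u'=\sum_t\psi_t\,(b_t+\Lambda_t).$$
Consecutive $b_t$ differ by $O(\alpha)$, so $[u']_1+|u'(k_2)-\log K|\lesssim\alpha$. Thus $u\mapsto u'$ preserves $\mathcal U_K$.

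The set $\mathcal U_K$ is convex, and it is compact for locally uniform convergence on $\mathbb T\setminus\{0\}$. By dominated convergence, $m$, $c$ and $u'$ depend continuously on $u$. The Schauder–Tychonoff theorem gives a fixed point.

At a fixed point $z(t)=e^{b_t}$, and in particular $z(2)=R(k_2)$. If $z(t)=R(k_t)$, then $b_t+\Lambda_t=\log R$, so $z(t/2)=R(k_{t/2})$. By induction $u=\log R$.

For any regular solution, (4) gives $[e^u]_W\lesssim\alpha$. Summing over the scales below $t_m$ gives $e^u\lesssim z(\bar k)$, and (3) follows. We also get $[u]_1+|u(k_2)-\log K|\lesssim\alpha$. Since $\int E=\sum_{r\ne0}j(r)<11$, for $K=1/20$ and small $\alpha$ we have $\int Ee^u<1$. Jensen's inequality then gives $\int(Ee^u)^{-1}>1$, which forces $m>0$. Finally, $1-c=\int G\lesssim1/K$. ∎

*Global stability of the saddle point —* Fix a regular solution. In this section $\int$ and $*$ denote normalized sums over the momentum grid of the torus of side $L$. We take $L$ so large that $t_m=0$ or $t_m>1/L$. For a positive even function $G'$ on the grid let
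$$\Phi_L(G')=\int\Big[\log G'-KEG'-\alpha\log\frac{D'}\kappa\Big],\qquad D'=\kappa+G'*G'.$$

Let $G_L=G$ on the grid, except that $G_L(0)=cV+G(k_{2\pi/L})$ when $m=0$. Put $n_L=\int G_L$, $D_L=\kappa+G_L*G_L$ and $\Sigma_L=G_L*D_L^{-1}$.

As measures, $G_L\to c\delta_0+G$ weakly, so $n_L\to1$. Away from the origin $D_L\to D$ uniformly. Near the origin the same holds if $m>0$, while both functions are uniformly large if $m=0$. Hence $G_L^{-1}$, $D_L^{-1}$ and $\Sigma_L$ converge uniformly, and
$$G_L^{-1}=\text{const}+KE+2\alpha\Sigma_L+o(1),\qquad\Phi_L(G_L)\to\Phi.\tag{5}$$
Here and below, $o(1)$ refers to $L\to\infty$ and is uniform in $k$ and $G'$.

**Proposition 3.** Let $G'>0$ be even, with $\int G'=n_L$. Write
$$X=G'-G_L=G_LY,\qquad\phi(y)=y-\log(1+y),\qquad\mathcal I=\int\phi(Y).$$
For small $\alpha$,
$$\Phi_L(G')\le\Phi-\tfrac12\mathcal I+o(1),\qquad\int|k|^2|X|\lesssim\mathcal I^{1/2}+o(1).$$

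Multiplying $G'$ by $1+o(1)$ changes $\Phi_L$ by $o(1)$, so the proposition also controls competitors of mass one.

*Proof.* By (5) and $\int X=0$,
$$\Phi_L(G')=\Phi-\mathcal I+\alpha\Delta+o(1),\qquad\Delta=\int\frac{2\,G_L*X}{D_L}-\int\log\frac{D'}{D_L}.$$
For the first claim it suffices to prove $\Delta\lesssim\mathcal I+o(1)$. Applying Jensen's inequality to both factors of $G'*G'$ would lose an infrared divergent constant. We apply it only to the factor of higher momentum, and we control the other factor through the sum rule $\int X=0$.

*Step 1: splitting the convolution.* Define
$$\theta(p,l)=\frac{(E(p)+t_m^2)^3}{(E(p)+t_m^2)^3+(E(l)+t_m^2)^3},\qquad T(p,l)=2\theta(p,l)G_L(p),$$
with $\theta(0,0)=\frac12$. Then $\theta(p,l)+\theta(l,p)=1$. Where $s=\bar p+\bar l>0$, $T$ is the restriction to the grid of $2\theta G$, and (3) gives
$$T\asymp(\bar p/s)^6g(\bar p)\lesssim(\bar p/s)^3g(s),\qquad|\nabla^nT|\lesssim g(s)s^{-n}\quad(n\le2).\tag{6}$$

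For even $F\ge0$ of mass $n_L$ let
$$D_F(k)=\kappa+\int T(k-l,l)F(l)\,dl,\qquad\rho_F(p)=\int\frac{T(p,l)F(l)}{D_F(p+l)}\,dl .$$
Note that $D_{G_L}=D_L$. For every $k\in\mathbb T$ with $\bar k>0$,
$$D_F(k)\asymp\kappa+\int g(\bar k+\bar l)F(l)\,dl,\qquad|\nabla^nD_F|\lesssim D_F\,\bar k^{-n}\quad(n\le2).\tag{7}$$
Given (6), only the lower bound needs an argument. If $|k|\le1$, then $\max(\overline{k-l},\overline{k+l})\gtrsim\bar k+\bar l$. So $T(k-l,l)+T(k+l,-l)\gtrsim g(\bar k+\bar l)$, and we use that $F$ is even. If $|k|>1$, both sides are $\asymp1$.

We also have
$$\rho_F\lesssim1.\tag{8}$$
Indeed, the term $l=-p$ contributes at most 1. The other terms vanish if $\bar p=0$. If $\bar p>0$, group them according to $2^i\bar p\le s<2^{i+1}\bar p$. By (7), $D_F(p+l)$ is at least a constant times $g(s)$ times the $F$-mass of the group. By (6), the group contributes $O(8^{-i})$.

*Step 2: Jensen's inequality.* Write $\tilde D=D_{G'}$, $\tilde\rho=\rho_{G'}$, $\rho=\rho_{G_L}$ and $a=\tilde D/D_L-1$. We have
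$$D'(k)=\kappa+\int T(k-l,l)G'(l)\,(1+Y(k-l))\,dl .$$
Concavity of the logarithm gives $\int\log(D'/\tilde D)\ge\int\tilde\rho\log(1+Y)$. Also $\int2(G_L*X)/D_L=\int a+\int\rho Y$. Therefore
$$\Delta\le\int\phi(a)+\int\tilde\rho\,\phi(Y)+\int(\rho-\tilde\rho)Y.\tag{9}$$
The middle term is $\lesssim\mathcal I$ by (8).

*Step 3: a Hardy inequality.* Let $t_0=\max(t_m,1/L)$ and $\mu(t)=c+t^3g(t)$. The weight $\mu$ has slope in $[0,1.01]$. For $t_0\le t\le12$, the $G_L$-mass of $\{\bar l\le t\}$ is $\asymp\mu(t)$. By (7),
$$D_L(k)\gtrsim g(t)\mu(t)\qquad(\bar k\lesssim t).\tag{10}$$
This includes $k=0$, where $D_L$ is maximal. Define
$$\omega(t)=\frac1{\mu(t)}\int\min(1,\bar l^2/t^2)\,|X(l)|\,dl,\qquad t_*=(\mathcal I+1/V)^{1/3}.$$
We claim that, summing over dyadic $t\in[t_0,8]$,
$$\sum_tt^3\omega(t)^2\lesssim t_*^3.\tag{11}$$
The term $t=8$ of (11) is the second claim of the proposition.

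If $t_*\ge1$, use $\omega(t)\lesssim1/\mu(t)\lesssim t^{-1.01}$. Otherwise consider the dyadic shells $\{s/2<\bar l\le s\}$, and let $\mathcal I_s$ be the contribution of shell $s$ to $\mathcal I$. Call the shells with $s>t_*$ *high*, and the rest of the grid *low*.

On a high shell $\mathcal I_s\le s^3$. Since $|Y|\lesssim\phi(Y)^{1/2}+\phi(Y)$, the $|X|$-mass of the shell is $\lesssim g(s)s^{3/2}\mathcal I_s^{1/2}$. The high shells thus contribute to $t^{3/2}\omega(t)$ at most a constant times
$$\sum_s\min(s/t,t/s)^{0.49}\,\mathcal I_s^{1/2}.$$
By Young's inequality, the squares of these quantities sum to $O(\mathcal I)$.

Suppose that the low region is not empty, so that $t_*\ge t_0$. The total $|X|$-mass of the high shells is $\lesssim t_*^3g(t_*)$. Since $G'\ge0$ and $\int X=0$,
$$\int_{\rm low}|X|\le2\int_{\rm low}G_L+\int_{\rm high}|X|\lesssim\mu(t_*).$$
The low region therefore contributes to $\omega(t)$ at most a constant times $(t_*/t)^2$ for $t\ge t_*$, and $(t_*/t)^{1.01}$ for $t\le t_*$. This proves (11).

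*Step 4: the remaining terms of (9).* Since $X$ is even and has zero mass, any $f$ satisfies
$$\int fX=\frac12\int\big(f(l)+f(-l)-2f(0)\big)X(l)\,dl.\tag{12}$$
With $f(l)=T(k-l,l)$, the bounds (6) and (10) give $|a(k)|\lesssim\omega(\bar k)$ for $\bar k>0$. Hence $\int_{\bar k>0}a^2\lesssim t_*^3$.

At the origin, $\tilde D(0)\le\kappa+2n_L\max G_L$ and $\kappa+(\max G_L)^2/V\le D_L(0)\lesssim V$. Thus $V^{-1}\lesssim1+a(0)\lesssim V^{1/2}$, and
$$\big(|a(0)|+\phi(a(0))\big)/V=o(1).$$

By (11), $a(k)<-\frac12$ requires $\bar k\le C_1t_*$ for a constant $C_1$. For such a $k$ with $\bar k>0$, choose $k'$ with $\bar k'\asymp\min(1,t_*)$ and either $\bar k'>C_1t_*$ or $|k'|>1$. Then (7) gives
$$\tilde D(k)\gtrsim\tilde D(k')\gtrsim D_L(k')\gtrsim(\bar k/\bar k')^3D_L(k).$$
On this set, therefore, $\phi(a)\lesssim1+\log_+(t_*/\bar k)$, which has integral $O(t_*^3)$. Elsewhere $\phi(a)\lesssim a^2$. We conclude that $\int\phi(a)\lesssim\mathcal I+o(1)$.

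Finally,
$$\tilde\rho(p)-\rho(p)=\int\frac{T(p,l)}{D_L(p+l)}X(l)\,dl-\int\frac{T(p,l)G'(l)}{\tilde D(p+l)}\,a(p+l)\,dl .$$
Let $\bar p>0$. By (6), (7) and (10), the first kernel is $O(1/\mu(\bar p))$, and its second derivatives on $|l|\le\bar p/2$ are $O(\bar p^{-2}/\mu(\bar p))$. So (12) bounds the first integral by $O(\omega(\bar p))$.

The second integral applies to $a$ a positive kernel with row sums $\tilde\rho\lesssim1$ and column sums at most 1. This operator is bounded on $L^1$ and $L^2$. Thus $\tilde\rho-\rho$ is the sum of a term of squared $L^2$ norm $O(t_*^3)$ and a term, coming from the origin, of $L^1$ norm $o(1)$. It is also bounded, by (8), so $\int(\tilde\rho-\rho)^2\lesssim\mathcal I+o(1)$. Boundedness further gives $|(\tilde\rho-\rho)Y|\lesssim(\tilde\rho-\rho)^2+\phi(Y)$, which controls the last term of (9). ∎

Take two regular solutions at the same $K$, and apply Proposition 3 to each with the other as competitor. Fatou's lemma shows that they coincide. The regular solution is therefore unique. By compactness it is continuous in $K$, and so are $m$ and $c$.

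*The critical point —* We return to integrals over $\mathbb T$. Consider cubic symmetric $u$ with $[u]_1\le\frac1{100}$ and $|u(k_2)|\lesssim1$. Define $G=e^{-u}/E$, $D$ and $\Sigma$ with $m=c=0$, without imposing the normalization. The proof of (4) still applies. Set
$$\mathcal N[u]=e^{-u}\nabla\Sigma^\flat.$$
By Proposition 2, a regular solution with $m=c=0$ lies in this class. It satisfies
$$\nabla u=2\alpha\,\mathcal N[u],\tag{13}$$
an equation in which $K$ no longer appears.

For a vector field $f$ let $\{f\}_w=\max_{n\le2}\sup_k|k|^{n+1}|\nabla^nf|/w(|k|)$, so that $\{\nabla v\}_w=[v]_w$.

**Lemma 4.** Let $u_0,u_1$ be in this class, $v=u_1-u_0$, and $w(t)=\max(t,s)^{1/4}$. Uniformly in $0<s\le1$,
$$\{\mathcal N[u_1]-\mathcal N[u_0]\}_w\lesssim[v]_w+|v(k_2)|.$$

*Proof.* We bound the derivative of $\mathcal N$ along the segment from $u_0$ to $u_1$. Differentiation under the integrals is allowed because $v$ grows at most logarithmically. Fix a dyadic $t_1$, work on $|k|\asymp t_1$, and split $v=\tilde v+v(k_{t_1})$. Then $\tilde v\in S(\tilde w)$, with
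$$\tilde w(t)=[v]_w\,w(t_1)\max(t/t_1,t_1/t)^{1/4}.$$

In the direction $\tilde v$ we have $\dot G\in S(\tilde wg)$. Lemma 1(a) gives $\dot D\in S(\tilde w\,t^3g^2)$, so the derivative of $D^{-1}$ is in $S(\tilde w/d)$. Lemma 1(b) gives $\dot\Sigma^\flat\in S'(z\tilde w)$. Hence $\dot{\mathcal N}=e^{-u}(\nabla\dot\Sigma^\flat-\tilde v\nabla\Sigma^\flat)$ contributes $O([v]_w)$ to the norm at scale $t_1$.

In the direction of the constant 1 we have $\dot G=-G$ and $\dot D=-2(D-\kappa)$. So $\dot\Sigma=\Sigma-2\kappa\,G*D^{-2}$, and
$$\dot{\mathcal N}=-2\kappa e^{-u}\nabla(G*D^{-2})^\flat .$$
Since $1/d\lesssim t^{1/3}$, Lemma 1(b) applies with $W=zt^{1/3}$. The contribution is at most a constant times
$$|v(k_{t_1})|\,t_1^{1/3}/w(t_1)\lesssim\big(|v(k_2)|+[v]_w\log(2/t_1)\big)\,t_1^{1/12},$$
which is of the required size. ∎

*Proof of (iii).* The sets $\{K:m>0\}$ and $\{K:c>0\}$ are disjoint and open in $[1/20,\infty)$. The first contains $1/20$ and the second contains all large $K$. Hence some $K$ has $m=c=0$.

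Let $u_0,u_1$ be two such solutions, possibly at different $K$, and let $v=u_1-u_0$. By (13) and Lemma 4 with $s=1$,
$$[v]_1\lesssim\alpha\,([v]_1+|v(k_2)|).$$
Both propagators have mass one. Hence $\int v\,G_{\rm av}=0$, where $G_{\rm av}=E^{-1}\int_0^1e^{-u_0-yv}dy$. Since $|v-v(k_2)|\lesssim[v]_1(1+|\log|k||)$, this gives $|v(k_2)|\lesssim[v]_1$. For small $\alpha$ we get $v=0$, and the two values of $K$ agree.

So $K_c$ is unique, with $m>0$ below it and $c>0$ above it. If $m>0$, then $G\in C^1$, and (1) shows that $G\in C^n$ implies $G\in C^{n+1}$. Thus $q$ decays faster than any power. If $c>0$, the Riemann–Lebesgue lemma gives $q(r)\to c$.

It remains to find the exponent. For $a>-3$ let $f_a=\chi_1|k|^a$. Up to a rapidly decaying error, its Fourier coefficients are $\gamma(a)|r|^{-3-a}$, where
$$\gamma(a)=-\frac{\Gamma(a+2)\sin(\pi a/2)}{2\pi^2},\qquad\gamma(a)\gamma(-a)=\frac{a(a^2-1)}{8\pi^3}\tan\frac{\pi a}2 .$$
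Up to smooth functions, therefore,
$$f_{\eta-2}*f_{\eta-2}=\beta f_{2\eta-1},\qquad f_{\eta-2}*f_{1-2\eta}=\beta'f_{2-\eta},$$
where
$$\frac\beta{\beta'}=\frac{\gamma(2-\eta)\gamma(\eta-2)}{\gamma(1-2\eta)\gamma(2\eta-1)}=2\alpha .$$
The last equality is exactly Eq. (2).

Take $u_*=-\frac\eta2\log E$, which lies in the class of Lemma 4 for small $\alpha$. In the following expansions the constants may depend on $\eta$. For some $b>0$, Lemma 1(a) gives
$$G_*=bf_{\eta-2}+S(1),\qquad D_*=b^2\beta f_{2\eta-1}+S(1),\qquad D_*^{-1}=\frac{f_{1-2\eta}}{b^2\beta}+S(t^{2-4\eta}).$$
Lemma 1(b), with $W=t^{1/2}$, applies to all the remainder terms in $G_*\ast D_*^{-1}$. A smooth cubic symmetric $f$ has $f^\flat\in S'(t)$. Hence
$$2\alpha\Sigma_*^\flat=\frac{f_{2-\eta}}{bE}+S'(t^{1/2})=e^{u_*}+S'(t^{1/2}).$$
It follows that $C_*=\{\nabla u_*-2\alpha\mathcal N[u_*]\}_{t^{1/4}}$ is finite.

Now let $u$ be the critical solution and $v=u-u_*$. For each $s>0$ the norm $[v]_w$ is finite. By (13) and Lemma 4,
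$$[v]_w\le C\alpha\,([v]_w+1)+C_* .$$
Absorb the first term and let $s\to0$. This gives $[v]_{t^{1/4}}<\infty$, so $v$ has a limit $v(0)$ at the origin and
$$G=be^{-v(0)}f_{\eta-2}+S(t^{\eta-7/4}).$$
The Fourier coefficients of the remainder are at most a constant times $\sum_tt^{\eta+5/4}\min(1,(t|r|)^{-3})$, which is $O(|r|^{-\eta-5/4})$. This proves (iii), with $A=be^{-v(0)}\gamma(\eta-2)>0$. ∎

*The quenched partition function —* We now fix $L$ and let $N\to\infty$. Sums over the momentum grid are again written as integrals, and $O(\cdot)$ may depend on $L$ and the couplings. We replace $Kj$ by the more general coupling
$$j_\nu(r)=K\mathbf 1_{|r|=1}+\int_{[0,1/2]^3}\nu(\lambda)\prod_i\lambda_i^{|r_i|}\,d\lambda .$$
Our model is the case $\nu\equiv8K\tau$. Write $P_{N,L}(\nu)$ and $\Phi_L^\nu$ for the corresponding quantities, and let $Q_{rr'}=x_r\cdot x_{r'}/N$.

The next lemma explains why translation invariant competitors suffice. Its proof is a variant of Gaussian domination [11], in which linear vector fields replace translations of the auxiliary field.

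**Lemma 5.** Let $\nu$ be continuous and strictly positive. Uniformly in the disorder, and for all sites $r,r',r''$,
$$\big\langle(Q_{r+r'',r'+r''}-Q_{rr'})^2\big\rangle=O(1/N).$$

*Proof.* Coordinate reflections through sites and bonds generate the translations. So it suffices to prove the same bound for the reflection $\vartheta:r_1\mapsto b-r_1$, with $b\in\{0,1\}$. Split the torus into $\Omega_+$, $\vartheta\Omega_+$ and the fixed set $\Omega_0$.

Let $B$ be the matrix of couplings between $r$ and $\vartheta r'$, for $r,r'\in\Omega_+$. We first check that it is positive definite. Its nearest-neighbour part is diagonal and nonnegative. For fixed $\lambda$, the remaining part is a tensor product of three matrices. The first is
$$\frac{\lambda_1^{r_1+r_1'-b}+\lambda_1^{L-r_1-r_1'+b}}{1-\lambda_1^L},$$
a sum of two positive semidefinite matrices of rank one. The other two are circulants with eigenvalues at least $1/3$. Finally, $\int_0^{1/2}\lambda^{r_1+r_1'-b}d\lambda$ is the Gram matrix of distinct powers, so it is positive definite.

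Condition on the spins in $\Omega_0$. Put $y=B^{1/2}(x_r)_{r\in\Omega_+}$ and $y'=B^{1/2}(x_{\vartheta r})_{r\in\Omega_+}$. For some measure $\varpi$, their law is proportional to $e^{-|y-y'|^2/2}\varpi(dy)\varpi(dy')$. It is the marginal of
$$e^{-|\zeta-y|^2-|\zeta-y'|^2}\,\varpi(dy)\,\varpi(dy')\,d\zeta .$$
Given $y$ and $y'$, the field $\zeta$ is Gaussian with mean $(y+y')/2$ and variance $1/4$ per coordinate.

Let $\xi(\zeta)$ be a vector field with a single nonzero block, at a site of $\Omega_+$. Take that block equal to $\zeta_r$ for some $r\in\Omega_+$, or to $x_r$ for some $r\in\Omega_0$. The operator $\mathcal D=\xi\cdot\nabla+\frac12\operatorname{div}\xi$ is antisymmetric. Put
$$f=\int e^{-|\zeta-y|^2}\varpi(dy),\qquad A_y=-2\xi\cdot(\zeta-y)+\tfrac12\operatorname{div}\xi .$$
Then
$$\langle A_y^2+\xi\cdot\nabla A_y\rangle=\frac{\int f\,\mathcal D^2f}{\int f^2}\le0 .$$
The divergence is constant, so $\langle|\xi\cdot\nabla A_y|\rangle=O(N)$. Hence $\langle A_y^2\rangle=O(N)$, and the same holds for $A_{y'}$. Their difference is $2\xi\cdot(y-y')$. Averaging over $\zeta$ with Jensen's inequality gives
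$$\Big\langle\big(\xi(\tfrac{y+y'}2)\cdot(y-y')\big)^2\Big\rangle=O(N).$$

Since $B$ is invertible, $(x_r-x_{\vartheta r})\cdot(x_{r'}+x_{\vartheta r'})$ has second moment $O(N)$ for all sites $r,r'$. Adding the same expression with $r$ and $r'$ exchanged gives $2N(Q_{rr'}-Q_{\vartheta r,\vartheta r'})$. ∎

We use two standard facts from multivariate statistics [12], valid for $N>2V$. Under $\sigma^{\otimes V}$, the off-diagonal entries of $Q$ have density $N^{O(1)}(\det Q)^{(N-V-1)/2}$, and given $Q$ one has $x=\sqrt N\,Q^{1/2}\mathsf O$ with $\mathsf O$ a uniform orthonormal $V$-frame. For two independent frames, the matrix $\mathsf C=\mathsf O\,\mathsf O'^{\,T}$ has density $N^{O(1)}\det(1-\mathsf C^T\mathsf C)^{(N-2V-1)/2}$.

Let $\mathcal Z(Q)$ be the $\sigma^{\otimes V}$-average of $e^{-\sum_rU(x_r)}$ given $Q$. With $\circ$ the entrywise product, a Gaussian integral gives
$$\mathbb E\,\mathcal Z(Q)=\det(1+Q\circ Q/\kappa)^{-M/2}.$$
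A translation invariant $Q$ with eigenvalues $G'(k)$ thus has total annealed weight $\exp(\frac12NV\Phi_L^\nu(G')+o(N))$.

By Lemma 5, for large $N$ at least half of $Z_{N,L}$ comes from any fixed neighbourhood of the translation invariant matrices. Laplace's method, Markov's inequality and the Borel–Cantelli lemma then give, almost surely,
$$\limsup_NP_{N,L}(\nu)\le\tfrac12\sup\Big\{\Phi_L^\nu(G'):\ G'>0\text{ even},\ \int G'=1\Big\}.\tag{14}$$
Both sides are Lipschitz in $\nu$, so (14) also holds for $\nu=0$.

**Lemma 6.** For small $\alpha$ and large $L$, almost surely $\liminf_NP_{N,L}\ge\frac12\Phi_L(G_L/n_L)$.

*Proof.* We combine a second moment with concentration, as in [13]. Let $Q$ be translation invariant with eigenvalues $\hat G=G_L/n_L$, and let $\hat D=\kappa+\hat G*\hat G$. In the orthonormal basis of plane waves $e_k$, define the contraction
$$\mathcal We_k=\sum_{p+l=k}\Big(\frac{\hat G(p)\hat G(l)}{V\hat D(k)}\Big)^{1/2}e_p\otimes e_l .$$
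Two configurations with Gram matrix $Q$ have cross overlap $Q^{1/2}\mathsf CQ^{1/2}$. The Gaussian integral and a Schur complement give
$$\frac{\mathbb E\,\mathcal Z(Q)^2}{(\mathbb E\,\mathcal Z(Q))^2}=\mathbb E_{\mathsf C}\det(1-\Xi^*\Xi)^{-M/2},\qquad\Xi=\mathcal W^*(\mathsf C\otimes\mathsf C)\mathcal W .\tag{15}$$

Let $\mathcal W_1$ be $\mathcal W$ with the factor $\theta(p,l)$ inserted in the sum. Then $\mathcal W-\mathcal W_1$ is $\mathcal W_1$ followed by the exchange of the two tensor factors. Put $B=\mathsf C^T\mathsf C$ and $f(x)=-\log(1-x)$. We have $\Xi^*\Xi\le\mathcal W^*(B\otimes B)\mathcal W$. Since $f$ is increasing and convex with $f(0)=0$,
$$\operatorname{Tr}f(\Xi^*\Xi)\le\operatorname{Tr}\mathcal W^*f(B\otimes B)\mathcal W\le4\operatorname{Tr}\mathcal W_1^*\big(f(B)\otimes1\big)\mathcal W_1 .$$
The last trace equals
$$\sum_p\langle e_p,f(B)e_p\rangle\int\frac{\theta(p,l)^2\hat G(p)\hat G(l)}{\hat D(p+l)}\,dl .$$
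By (8), it follows that $\operatorname{Tr}f(\Xi^*\Xi)\le C\operatorname{Tr}f(B)$, with $C$ independent of $L$. If $C\alpha<1$, the density of $\mathsf C$ absorbs the integrand of (15), and the ratio is at most $N^{O(1)}$. By the Paley–Zygmund inequality, $\mathcal Z(Q)\ge\frac12\mathbb E\mathcal Z(Q)$ with probability at least $N^{-O(1)}$.

Let $\mathcal G$ be the convex set of disorders such that $\sum_ay_a\,x\cdot J^ax'\le C'\sqrt N$ for all unit vectors $y,x,x'$. For large $C'$, a net argument gives $\mathbb P(\mathcal G)\ge1-e^{-N}$. On $\mathcal G$ the potential $U$ is $O(\sqrt N)$-Lipschitz on the sphere. Using the same frame for $Q$ and $Q'$, we get $\log\mathcal Z(Q')\ge\log\mathcal Z(Q)-O(1)$ whenever $\|Q'-Q\|\le1/N$. Integrating over these $Q'$ shows that, with probability at least $N^{-O(1)}$,
$$P_{N,L}\ge\tfrac12\Phi_L(\hat G)-O(N^{-1}\log N).$$

On $\mathcal G$, $\log Z_{N,L}$ is also an $O(\sqrt N)$-Lipschitz function of the Gaussian entries. Extend it to all disorders with the same Lipschitz constant. By Gaussian concentration, deviations of order $N$ from the mean are exponentially unlikely. The mean is therefore at least $\frac12NV\Phi_L(\hat G)-o(N)$, and the Borel–Cantelli lemma finishes the proof. ∎

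*Proof of (i).* We have $|x_r-x_{r'}|^2\le4N$, and the coupling decays exponentially. Cutting a large torus into boxes gives $|P_N(\nu)-P_{N,L}(\nu)|\le C/L$, uniformly in $N$ and the disorder. Now combine (14) and Proposition 3 with Lemma 6 and (5), and let $L\to\infty$. ∎

*Proof of (ii).* Let $\nu'$ be a monomial in $\lambda$, and put $j'(r)=\int\nu'\prod_i\lambda_i^{|r_i|}d\lambda$. Since $\tau>0$, the density $\nu_s=8K\tau+s\nu'$ is positive for small rational $s$ of either sign. The dispersion of $j'$ is $O(|k|^2)$. So (14) and both parts of Proposition 3 give
$$2\limsup_NP_N(\nu_s)\le\Phi-s\sum_rj'(r)(1-q(r))+\sup_{\mathcal I\ge0}\big(C|s|\mathcal I^{1/2}-\tfrac12\mathcal I\big).$$
The supremum is $O(s^2)$.

Write $q_N(r)=N^{-1}\langle x_0\cdot x_r\rangle$. For absolutely summable interactions, translation invariant Gibbs states attain the maximum in the Gibbs variational principle [14]. Using our state as a trial state for $\nu_s$ gives
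$$2P_N(\nu_s)\ge2P_N-s\sum_rj'(r)(1-q_N(r)).$$
Compare the two bounds, use (i), and let $s\to0$ from both sides. This yields $\sum_rj'(r)(q_N(r)-q(r))\to0$. Only countably many almost sure events were used, and none of them depends on the states.

Let $q_\infty$ be any pointwise subsequential limit of $q_N$. The power series $\sum_r(q_\infty-q)(r)\prod_i\lambda_i^{|r_i|}$ is orthogonal to every monomial on $[0,\frac12]^3$, so it vanishes. Both $q_\infty$ and $q$ depend only on $(|r_1|,|r_2|,|r_3|)$. Hence $q_\infty=q$. ∎

*Conclusions and perspectives —* At $N=\infty$, any sufficiently small positive density of shared random quadratic constraints moves the three-dimensional spherical model to a different critical point. Its anomalous dimension is given exactly by Eq. (2). The self-consistent screening equations, an approximation for the $O(n)$ model, are exact for this quenched system.

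We have not computed $\alpha_0$, and [5] suggests that it cannot exceed about $0.222$. The theorem says nothing about $|r|\to\infty$ at fixed $N$. It does not treat continuous imaginary time, the Voronoi model of [2], or the correlation length exponent.

The case $p_0\ne0$ is also open. The replica stability condition of [2] would read $4\alpha p_0^2\,G(0)^2/D(0)^2\le1$. For our solution, $G(0)/D(0)\asymp1/(t_m^3g(t_m))$ diverges as $K\uparrow K_c$. This suggests, without proving it, that the critical point found here is the end point of a line of glass transitions.

**References**

[1] P. Urbani, *A continuous constraint satisfaction problem for the rigidity transition in confluent tissues*, J. Phys. A **56**, 115003 (2023).

[2] P. Urbani, *Quantum exploration of high-dimensional canyon landscapes*, arXiv:2301.11236.

[3] A. J. Bray, *Self-consistent screening calculation of the critical exponent η*, Phys. Rev. Lett. **32**, 1413 (1974).

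[4] J. Murugan, D. Stanford and E. Witten, *More on supersymmetric and 2d analogs of the SYK model*, arXiv:1706.05362, Sec. 6.2.

[5] C.-M. Chang, S. Colin-Ellerin, C. Peng and M. Rangamani, *Disordered vector models: from higher spins to incipient strings*, arXiv:2112.09157.

[6] H. E. Stanley, Phys. Rev. **176**, 718 (1968); M. Kac and C. J. Thompson, Phys. Norveg. **5**, 163 (1971).

[7] G. Slade, *Critical exponents for long-range O(n) models below the upper critical dimension*, Commun. Math. Phys. **358**, 343 (2018).

[8] A. Giuliani, V. Mastropietro, S. Rychkov and G. Scola, *Non-trivial fixed point of a $\psi^4_d$ fermionic theory, II*, arXiv:2404.14904.

[9] Z. Qiu, *Universal rotational invariance of two-point functions in cubic lattice models: Ising, Potts and O(N)*, arXiv:2611.35889. See also *Strict infrared decay, non-Gaussianity and rotational invariance in the critical three-dimensional Ising model*, Hexagon preprint 2612.02303 (2026).

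[10] J.-M. Bony, Ann. Sci. École Norm. Sup. **14**, 209 (1981).

[11] J. Fröhlich, B. Simon and T. Spencer, Commun. Math. Phys. **50**, 79 (1976); J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, Commun. Math. Phys. **62**, 1 (1978).

[12] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982), Ch. 5; M. L. Eaton, *Group Invariance Applications in Statistics* (IMS, 1989), Ch. 7.

[13] A. M. Frieze, *On the independence number of random graphs*, Discrete Math. **81**, 171 (1990).

[14] H.-O. Georgii, *Gibbs Measures and Phase Transitions* (de Gruyter, 1988), Ch. 15.
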